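# A split preconditioner with polylogarithmic cost in the contrast for diagonally perturbed non-symmetric M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split preconditioners solve $(L+V)x=y$ with the help of a fast solver for shifted copies of $L$. Their general guarantees deteriorate as a power of the contrast $S=\|(L+V)^{-1}\|\,\|V\|$. We reduce this dependence to a power of $\log S$ when $V$ is non-negative and diagonal, and $L$ is an M-matrix that is diagonally dominant by rows and columns. No symmetry, sparsity, smoothness or commutativity is assumed. Each step of the preconditioned fixed-point iteration halves the error in a suitable norm. It uses only entrywise operations and $O(\log^2S\,\log\log S)$ shifted solves with $L$ or its adjoint. The set-up is deterministic, and its number of solves is polylogarithmic in $S$ and the dimension. The result extends to every non-singular M-matrix $L$, with the dimension and the condition number of $L$ entering the logarithms. In contrast, schemes built from shifted solves and diagonal multipliers need $\Omega(\sqrt S)$ solves if $L$ is merely positive definite, or if their coefficients do not depend on $L$. We give applications to non-local transport on arbitrary subsets of a grid and to scalar wave problems with metallic inclusions. All bounds are asymptotic and assume exact arithmetic.

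## 1. Introduction

Many large linear systems consist of a simple background and a heterogeneous medium. They have the form $A=L+V$, where $L+s$ is easy to invert for scalar $s$, for instance by a fast Fourier transform (FFT), and $V$ is diagonal. Splitting methods exploit this structure without storing a coefficient matrix.

The universal split preconditioner of Vettenburg and Vellekoop [1], which generalises the convergent Born series [2], makes the fixed-point iteration converge for every invertible accretive $A$. Its speed is governed by the scale-invariant contrast $S=\|A^{-1}\|\|V\|$. The guarantee in [1] is $O(S^2)$ solves per digit, or $O(S)$ in the self-adjoint case. Conjugate gradients improve these counts to $O(S)$ on the normal equations and to $O(\sqrt S)$ for self-adjoint definite problems.

A power law also governs the standard bounds for alternating directions [3], Hermitian and skew-Hermitian splitting [4], and the Eyre–Milton scheme [5]. Cycling through several shifts can give a logarithmic count, but the classical theory of this acceleration requires the two operators to commute [6].

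The dependence on contrast is also a practical obstacle. The iron cavity in [1] takes thousands of iterations, against fewer than two hundred for its dielectric counterpart. Stanziola et al. [7] point out that strongly absorbing layers slow the iteration down, and that Dirichlet conditions on arbitrary surfaces are difficult to impose. The preconditioner of [1] is unique among universal first-order constructions, and its authors suggest higher-order ones as a next step. This raises the question of whether any number of shifted solves, combined with pointwise multiplications, can escape the power law.

Here we show that this is possible whenever $L$ is a diagonally dominant M-matrix and $V$ is a non-negative diagonal. The main observation is that, at any given shift, most of a large potential is redundant. An explicit pointwise *thinning* of $V$ changes the resolvent by a small relative amount, and leaves a problem whose conditioning does not depend on the size or arrangement of $V$. Combining logarithmically many shifts then gives the preconditioner. To our knowledge, this is the first polylogarithmic bound for a splitting method on this class of non-commuting pairs.

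Section 2 states the main results, the algorithm, and the extensions to other matrices $L$. Section 3 treats transport and wave problems. Section 4 gives lower bounds and a comparison with other solvers. The main proofs are in the Appendix.

## 2. The thinned split preconditioner

We work in $\mathbb C^N$ with the inner product $\langle h,f\rangle=\sum_i m_i\bar h_if_i$, where $m_i>0$. Norms and adjoints refer to this inner product. We put $N_m=\sum_i m_i/\min_i m_i$, which equals $N$ in the standard case $m_i=1$. Products, moduli and inequalities of vectors are entrywise, and $\mathbf 1$ is the vector of ones. A scalar added to a matrix denotes a multiple of the identity. A matrix $A$ is *accretive* if $\Re\langle f,Af\rangle\ge0$ for all $f$.

We call a real matrix $L$ *dominant* if
$$L_{ik}\le0\quad(i\ne k),\qquad L\mathbf 1\ge0,\qquad L^*\mathbf 1\ge0. \tag{1}$$
For $m_i=1$ these are the M-matrices, possibly singular, that are diagonally dominant by rows and columns. A *call* is one application of $(L+s)^{-1}$ or $(L^*+s)^{-1}$ to a vector, with $s>0$. No other access to $L$ is needed.

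Let $V\ne0$ be non-negative and diagonal, let $A=L+V$ be invertible, and let $S\ge1$ be an upper bound for $\|A^{-1}\|\|V\|$. Dividing the system by $32\|V\|$ gives the canonical scaling
$$\|V\|\le\tfrac1{32},\qquad \|A^{-1}\|\le2^{J-6}, \tag{2}$$
with $J=\lceil\log_2S\rceil+11$.

**Theorem 1.** *Let $L$ be dominant, let $V$ be non-negative and diagonal, and let $A=L+V$ be invertible and satisfy (2) for an integer $J\ge2$. There is a linear preconditioner $\Gamma^{-1}=Y_0(L+1)^{-1}$ with the following properties.*

1. *The operator $1-\Gamma^{-1}A$ has norm at most $\frac12$ with respect to a vector norm $\|\cdot\|_0$ that satisfies $2^{-(J+1)/2}\|f\|\le\|f\|_0\le\|f\|$.*
2. *One step $x\leftarrow x+\Gamma^{-1}(y-Ax)$ takes $O(J^2\log J)$ calls, or $O(J^{3/2}\log J)$ calls if $L=L^*$.*
3. *The preconditioner can be set up deterministically with $O\big(J^3(J+\log N_m)\log J\big)$ calls.*

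*The remaining work consists of $O(1)$ entrywise vector operations per call, and $O(J)$ vectors are stored. All implied constants are absolute.*

*Proof.* The construction is given in Section 2.1. Statement 1 is Proposition 11 in the Appendix. Statements 2 and 3 are proved in Sections A.2 and A.4. ∎

Starting from zero, the iteration therefore reaches relative error $\varepsilon$ in the norm $\|\cdot\|$ after $\lceil\log_2(1/\varepsilon)+(J+1)/2\rceil$ steps.

The construction rests on a statement about a single shift. For $t>0$, define
$$M(t)=(1+tA)^{-1},\qquad u(t)=M(t)\mathbf 1,\qquad v(t)=M(t)^*\mathbf 1,$$
$$E_t(f)=\Re\langle f,(1-M(t))f\rangle .$$
A vector $w$ is an *admissible weight at scale $t$* if
$$u(t)+v(t)\ \le\ w\ \le\ 2\big(u(t)+v(t)+t^{-1}\mathbf 1\big). \tag{3}$$
For $0<\delta<1$, the corresponding *thinned potential* is the diagonal matrix
$$W_{ii}=V_{ii}\min(1,\,w_i/\delta). \tag{4}$$

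**Theorem 2 (Thinning).** *Let $L$ be dominant, let $V$ be non-negative and diagonal with $\|V\|\le\frac1{32}$, and let $w$ be admissible at scale $t$. Put*
$$\widetilde M=\big(1+t(L+W)\big)^{-1},\qquad T=W^{1/2}(L+t^{-1})^{-1}W^{1/2}.$$
*Then, for all $h$ and $f$,*
$$\big|\langle h,(\widetilde M-M(t))f\rangle\big|\le2\delta\sqrt{E_t(h)E_t(f)}. \tag{5}$$
*Moreover, $T$ is accretive and $\|T\|\le17/\delta$.*

The proof is in Section A.1. Neither $2\delta$ nor $17/\delta$ involves $t$, whereas without thinning the norm of $T$ can be as large as $t\|V\|$.

There is a probabilistic reason for this. The matrix $-L$ generates a random walk, $V$ is an absorption rate, and $u(t)$ is the probability of surviving an exponential time of mean $t$. Where $u\ll\delta$, the walker will very probably be absorbed even if the local rate is lowered. The vector $Vu$ plays the role of an equilibrium measure, and its potential is at most one. This interpretation comes from last-exit theory [8, 9], but our proofs use only matrix inequalities.

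### 2.1. Implementation

Fix $\delta=1/(3000J)$, and write
$$t_j=2^j,\qquad M_j=M(t_j),\qquad Q_j=1-M_j,\qquad R_j=(1+t_jL)^{-1}.$$
The set-up provides an admissible weight $w_j$ at each scale $t_j$, $1\le j\le J$. Let $W_j$, $T_j$ and $\widetilde M_j$ be the associated matrices from Theorem 2. The Woodbury identity, used as in capacitance matrix methods [10], gives
$$\widetilde M_j=R_j-t_jR_jW_j^{1/2}(1+T_j)^{-1}W_j^{1/2}R_j .$$
By Theorem 2, the singular values of $1+T_j$ lie in $[1,18/\delta]$. Chebyshev iteration on the normal equations, run for $O(J\log J)$ steps, therefore defines a linear operator $Z_j$ with
$$\|1-Z_j(1+T_j)\|\le\delta^2/36. \tag{6}$$
Our computable approximation of $M_j$ is
$$\widehat M_j=R_j-t_jR_jW_j^{1/2}Z_jW_j^{1/2}R_j. \tag{7}$$

Consecutive scales are linked by the identity $Q_{j-1}^{-1}=1+2M_j+2M_jQ_j^{-1}M_j$. We accordingly define
$$Y_J=1,\qquad Y_{j-1}=1+2\widehat M_j+2\widehat M_jY_j\widehat M_j\quad(j=J,\dots,1). \tag{8}$$
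As in [1], the forward operator drops out of the iteration.

**Algorithm 1.** One step of the preconditioned fixed-point iteration.

1. $r_0\leftarrow(L+1)^{-1}\big((1-V)x+y\big)-x$.
2. For $j=1,\dots,J$: $\ r_j\leftarrow\widehat M_jr_{j-1}$.
3. $\Delta\leftarrow r_J$.
4. For $j=J,\dots,1$: $\ \Delta\leftarrow r_{j-1}+2\widehat M_j(r_{j-1}+\Delta)$.
5. $x\leftarrow x+\Delta$.

The weights involve resolvents of $A$, but their computation is not circular. The vectors $u(t)$ and $v(t)$ change by at most a factor of two when $t$ doubles. Section A.4 uses this fact to compute each weight by Algorithm 1 from the preceding ones.

### 2.2. Conversion to canonical form

Diagonal dominance can be obtained by a standard scaling; see, for example, [11]. Recall that a non-singular M-matrix is a real matrix with non-positive off-diagonal entries and an entrywise non-negative inverse.

**Corollary 3.** *Let $L$ be any non-singular M-matrix and $V$ any non-negative diagonal matrix. Suppose that, in the Euclidean norm, $\|L\|\|L^{-1}\|\le\kappa$ and $\|A^{-1}\|\|V\|\le S$ with $S\ge1$. Put $\ell=\log_2(4N\kappa S)$. Then $Ax=y$ can be solved to relative error $\varepsilon\in(0,1)$ using entrywise operations, one solve with each of $L$ and $L^T$, and*
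$$O\big(\ell^4\log\ell+\ell^2\log\ell\,\log(1/\varepsilon)\big)$$
*calls.*

*Proof.* Let $p=L^{-1}\mathbf 1$ and $q=L^{-T}\mathbf 1$. Their entries lie between $\|L\|^{-1}$ and $\sqrt N\|L^{-1}\|$; the lower bound follows from $L_{ii}p_i\ge1$ and $L_{ii}q_i\ge1$.

Take $m_i=p_iq_i$ and $L'=\operatorname{diag}(p)^{-1}L\operatorname{diag}(p)$. The adjoint of $L'$ is $\operatorname{diag}(q)^{-1}L^T\operatorname{diag}(q)$, so $L'$ is dominant. The similarity leaves $V$ unchanged, and a call for $L'$ reduces to one for $L$. Operator norms and relative errors change by a factor of at most $\sqrt N\kappa$, and $N_m\le N^2\kappa^2$. Now apply Theorem 1. ∎

The entries of $L$ may also carry arbitrary phases, provided that a second fast solver is available.

**Corollary 4.** *Let $L$ be complex, and define $\underline L_{ii}=\Re L_{ii}$ and $\underline L_{ik}=-|L_{ik}|$ for $i\ne k$. Theorem 1 remains true if $\underline L$, rather than $L$, is assumed dominant, with the set-up calls made to $\underline L$.*

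*Proof.* Underlined quantities refer to $\underline L+V$, and we use the weights of this matrix. We have $\Re\langle f,Lf\rangle\ge\langle|f|,\underline L|f|\rangle\ge0$.

For every non-negative diagonal $U$, the Jacobi series shows that $(1+t(L+U))^{-1}$ is bounded entrywise in modulus by $(1+t(\underline L+U))^{-1}$. Hence $T$ and $\widetilde M-M=t\widetilde M(V-W)M$ are bounded in modulus by their underlined versions, and $\underline E_t(|f|)\le E_t(f)$. The conclusions of Theorem 2 thus pass from $\underline L$ to $L$.

Sections A.2 and A.3 use only these conclusions and accretivity. The set-up in Section A.4 solves only shifted systems, so it applies even if $\underline L+V$ is singular. ∎

## 3. Results

We now apply the preconditioner to two classes of problems. Throughout this section the inner product is the standard one and $0<\varepsilon<\frac12$.

### 3.1. Diffusion and non-local transport

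On a periodic grid with $N$ points, in any dimension, consider
$$(Lx)_i=\sum_k\nu_k\,(x_i-x_{i+k}),\qquad\nu_k\ge0. \tag{9}$$
This form includes upwind discretisations of constant-coefficient convection–diffusion at any Péclet number. It also includes dense, non-symmetric jump operators such as one-sided fractional diffusion. The matrix is dominant, and a call costs two FFTs. Theorem 1 therefore applies for an arbitrary absorption profile $V$.

Since the contrast enters only through its logarithm, Dirichlet conditions can be imposed by a very large penalty.

**Corollary 5.** *Let $L$ be dominant and $V$ non-negative and diagonal. Let $A_\Omega$ be any invertible principal submatrix of $A=L+V$, and let $\kappa\ge\|A\|\|A_\Omega^{-1}\|$. Then $A_\Omega x=y$ can be solved deterministically to relative error $\varepsilon$ with $O(\ell^4\log\ell)$ calls and entrywise operations, where $\ell=\log_2(4N\kappa/\varepsilon)$.*

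*Proof.* Write $A$ in block form with $A_{11}=A_\Omega$, and obtain $A_\Lambda$ by adding $\Lambda>0$ to the diagonal of $A_{22}$. The Schur complement $\Sigma=A_{22}-A_{21}A_\Omega^{-1}A_{12}$ is accretive because $A$ is. Block inversion gives
$$A_\Lambda^{-1}-\begin{pmatrix}A_\Omega^{-1}&0\\0&0\end{pmatrix}=\begin{pmatrix}-A_\Omega^{-1}A_{12}\\1\end{pmatrix}(\Lambda+\Sigma)^{-1}\begin{pmatrix}-A_{21}A_\Omega^{-1}&1\end{pmatrix},$$
which has norm at most $(1+\kappa^2)/\Lambda$.

Choose $\Lambda=2(1+\kappa^2)\|A\|/\varepsilon$. The penalisation error is then at most $\varepsilon\|y\|/(2\|A\|)\le\varepsilon\|x\|/2$. The contrast of $A_\Lambda$ is $O(\kappa^3/\varepsilon)$, and we apply Theorem 1 with tolerance $\varepsilon/4$. ∎

For the operators (9), the Dirichlet problem on an arbitrary subset of the grid is thus solved with a polylogarithmic number of FFTs. Nothing is assumed about the shape of the subset or the decay of $\nu$.

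### 3.2. Wave equations

The Helmholtz operator is not an M-matrix. Nevertheless, the part of its contrast that comes from metals and absorbers can be handled by Theorem 1.

Let $L$ be the negative Laplacian on a uniform periodic grid, discretised either spectrally or by the standard second-order differences. Let $A=L-k^2$, with $k^2$ a complex diagonal matrix. Suppose that, for some $k_+>0$,
$$\Im k^2\ge0,\qquad\Re k^2\le k_+^2+\Im k^2 \tag{10}$$
at every grid point. This bounds the wavenumber in transparent regions, but places no upper limit on absorption or on $-\Re k^2$. For the iron and air of the cavity in [1], $k_+$ can be taken as the wavenumber in air.

**Corollary 6.** *Assume (10), and let $A$ be invertible. Put $S_+=1+k_+^2\|A^{-1}\|$ and $\chi=2+(\|L\|+\|k^2\|)/k_+^2$. Then $Ax=y$ can be solved to relative error $\varepsilon$ with $S_+\operatorname{polylog}(N\chi S_+/\varepsilon)$ FFTs and vector operations.*

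*Proof.* Put $q=k_+^2-k^2$. By (10), its non-zero entries have arguments in $[-3\pi/4,0]$. Define
$$H=L+|q|+k_+^2,\qquad A_+=A+2k_+^2=L+q+k_+^2 .$$
The Cauchy–Schwarz inequality gives $\|H^{-1/2}AH^{-1/2}\|\le1$. Moreover,
$$\Re\big(e^{3\pi i/8}\langle f,A_+f\rangle\big)\ge\cos(3\pi/8)\langle f,Hf\rangle\ge\tfrac13\langle f,Hf\rangle,$$
so $\|H^{1/2}A_+^{-1}H^{1/2}\|\le3$. Since $H\succeq k_+^2$, both $H^{1/2}A_+^{-1}$ and $A_+^{-1}H^{1/2}$ have norm at most $3/k_+$. The resolvent identity
$$A^{-1}=A_+^{-1}+2k_+^2A_+^{-2}+4k_+^4A_+^{-1}A^{-1}A_+^{-1}$$
now yields $\|H^{1/2}A^{-1}H^{1/2}\|\le21+36k_+^2\|A^{-1}\|\le36S_+$.

Let $H_0$ be the version of $H$ with the finite-difference Laplacian. Comparing symbols gives $H_0\preceq H\preceq(\pi^2/4)H_0$. Theorem 1 applies to $H_0$, whose contrast and condition number are at most $\chi$. Hence $O(\log\chi)$ iterations define a linear operator $K_1$ with $\|K_1-H_0^{-1}\|\le1/(2\|H_0\|)$. Its adjoint is applied at the same cost by reversing the operations. The matrix $K=(K_1+K_1^*)/2$ satisfies $\frac12H_0^{-1}\preceq K\preceq\frac32H_0^{-1}$.

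It follows that $K^{1/2}AK^{1/2}$ has condition number $O(S_+)$. Conjugate gradients for $A^*KAx=A^*Ky$, preconditioned by $K$, reach the required Euclidean accuracy in $O(S_+\log(\chi S_+/\varepsilon))$ iterations. ∎

The permittivity of a metal, or the strength of an absorbing layer, no longer multiplies $\|A^{-1}\|$ in the cost. The dependence on resonances through $\|A^{-1}\|$, and on transparent materials through $k_+$, remains.

## 4. Discussion

### 4.1. Limits of split preconditioning

Theorem 1 differs from the setting of [1] in two essential ways. It assumes more than accretivity, and its multipliers depend on $L$ as well as on $V$. Neither difference can simply be removed.

A *split scheme with $n$ calls* produces a vector from $y$ by additions, multiplications with diagonal matrices, and at most $n$ calls or products with $L$. Algorithm 1 has this form. So do the iteration of [1] for diagonal $V$ and its Krylov accelerations, whose scalar coefficients depend on the data.

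**Theorem 7 (Lower bounds).** *Let $S\ge9$.*

*(a) For every $n\ge1$ there is a system of dimension $8n+4$, with $L$ real symmetric positive definite, $V$ non-negative diagonal and contrast $S$, on which every split scheme with $n$ calls has relative error at least*
$$\tfrac12\exp\big(-4(n+1)/\sqrt S\big).$$
*This holds even if its multipliers and shifts depend arbitrarily on $L$, $V$ and $y$.*

*(b) There are a fixed non-negative diagonal $V$ and a family of $2\times2$ matrices $L$, each dominant and self-adjoint for a weighted inner product and each giving contrast at most $S$, with the following property. A split scheme whose multipliers and shifts are independent of $L$ and $y$, and whose relative error is always at most $\frac14$, makes at least $\sqrt S/10$ calls.*

The proof is in Section A.5. Part (a) rules out an analogue of Theorem 1 for all accretive systems. Part (b) shows that coefficients derived from $V$ alone, as in the uniqueness theorem of [1], cannot escape the power law at any order.

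### 4.2. Comparison with alternative preconditioning

For explicitly stored sparse matrices, randomised nearly linear time solvers exist for symmetric diagonally dominant systems [12], directed Laplacians [13, 14] and general M-matrices [11]. Algebraic multigrid also has guarantees for symmetric diagonally dominant M-matrices [15]. We claim no improvement on their running times in that setting. These methods work with the entries of the matrix, whereas Theorem 1 needs only its shifted inverses and applies equally when $L$ is dense. In the symmetric case, an M-matrix can be spectrally recovered from its inverse [16], but the time bound proved there is quadratic in $N$.

Several ingredients of our analysis come from this literature. Inequality (5) is a directed spectral approximation in the sense of Cohen et al. [13]. Recursion (8) is a resolvent counterpart of the two-sided identity of Peng and Spielman [17]. A norm that combines the energies of all levels appears in [14], and continuation by halving a shift is used in [11]. The new ingredient is the thinning theorem, which supplies such approximations without sparsifying or otherwise altering $L$.

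The construction has costs that [1] avoids. It needs adjoint solves and several shifts, and it stores $O(\log S)$ vectors. The constants in our proof are large, and we do not claim that the powers of $\log S$ are optimal. We have not analysed rounding errors or run numerical experiments, so the results do not establish a gain at moderate contrast.

## 5. Conclusion

A solver for the scalar shifts of a dominant M-matrix can be converted into a solver for all its invertible non-negative diagonal perturbations. The overhead is polylogarithmic in the contrast and the dimension, and only entrywise operations are added. Hence the logarithmic type of convergence known from commuting alternating-direction methods is available for a large class of non-commuting, non-symmetric problems. The lower bounds show that this improvement requires both structure beyond accretivity and multipliers that respond to $L$.

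## Appendix – Proofs of convergence and lower bounds

We first collect some elementary facts. If $B$ is dominant, then so are $B^*$ and $B+U$ for every non-negative diagonal $U$. For $t>0$, the Jacobi series shows that $(1+tB)^{-1}$ is entrywise non-negative, and hence $(1+tB)^{-1}\mathbf 1\le\mathbf 1$. Dominant matrices are accretive, since
$$2\Re\langle f,Bf\rangle=\langle B\mathbf 1+B^*\mathbf 1,|f|^2\rangle+\sum_{i\ne k}m_i|B_{ik}|\,|f_i-f_k|^2. \tag{11}$$

For any accretive $A$, both $M=(1+tA)^{-1}$ and $1-M$ have norm at most one. Writing $g=Mf$, so that $f=g+tAg$, we find
$$\Re\langle f,(1-M)f\rangle=t\,\Re\langle g,Ag\rangle+t^2\|Ag\|^2. \tag{12}$$
The left-hand side does not change when $A$ is replaced by $A^*$.

### A.1. Thinning of the potential

We begin with a non-symmetric matrix form of the familiar principle that a measure with bounded potential is form bounded (compare [18]).

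**Lemma 8.** *Let $B$ be dominant with an entrywise non-negative inverse $G$. Let $\mu\ge0$ satisfy $G\mu\le\mathbf 1$, and put $U=\operatorname{diag}(\mu)$. Then $\|U^{1/2}GU^{1/2}\|\le2$.*

*Proof.* For real $f$,
$$2f_i(B^*f)_i-\big(B^*(f^2)\big)_i=f_i^2(B^*\mathbf 1)_i+\sum_{k\ne i}|(B^*)_{ik}|(f_i-f_k)^2\ge0 .$$
Let $p=G\mu$, so that $0\le p\le\mathbf 1$. Given $h\ge0$, put $f=G^*(\mu h)\ge0$. Then
$$\langle\mu,f^2\rangle=\langle p,B^*(f^2)\rangle\le2\langle p,f\mu h\rangle\le2\langle\mu,f^2\rangle^{1/2}\langle\mu,h^2\rangle^{1/2}.$$
Thus $\|U^{1/2}G^*U^{1/2}g\|\le2\|g\|$ for every $g=U^{1/2}h$ with $h\ge0$. The matrix on the left is non-negative and annihilates vectors that vanish on the support of $\mu$. The bound therefore holds for all $g$, and taking the adjoint completes the proof. ∎

*Proof of Theorem 2.* We omit the argument $t$ from $M$, $u$ and $v$. Since $W\le V$, the matrix
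$$D=\widetilde M-M=t\widetilde M(V-W)M$$
is entrywise non-negative.

Let $z=(1-\delta)u+\delta\mathbf 1$. We claim that $Wz\ge(1-\delta)Vu$. Where $W_{ii}=V_{ii}$, this follows from $z\ge(1-\delta)u$. Elsewhere $W_{ii}\ge V_{ii}u_i/\delta$, and it follows from $z_i\ge\delta$.

Using $(1+tL)u=\mathbf 1-tVu$, we obtain
$$(1+tL+tW)z=\mathbf 1+\delta tL\mathbf 1+t\big(Wz-(1-\delta)Vu\big)\ge\mathbf 1 .$$
Applying $\widetilde M$ gives $\widetilde M\mathbf 1\le z$. The same argument applies to the adjoint, because $w\ge v$. Hence
$$D\mathbf 1\le\delta(\mathbf 1-u),\qquad D^*\mathbf 1\le\delta(\mathbf 1-v).$$
The Cauchy–Schwarz inequality with weights $m_iD_{ik}$ yields
$$|\langle h,Df\rangle|^2\le\langle D\mathbf 1,|h|^2\rangle\langle D^*\mathbf 1,|f|^2\rangle\le\delta^2\langle\mathbf 1-u,|h|^2\rangle\langle\mathbf 1-v,|f|^2\rangle .$$
The matrix $1-M$ is dominant. By (11), the last two factors are at most $2E_t(h)$ and $2E_t(f)$. This proves (5).

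Next let $G=(L+t^{-1})^{-1}$. It is accretive, and so is $T$. From
$$(L+t^{-1})(\mathbf 1-u)=L\mathbf 1+Vu\ge Vu$$
we get $G(Vu)\le\mathbf 1$, and likewise $G^*(Vv)\le\mathbf 1$.

The matrix $H=G+G^*$ is positive semidefinite. For non-negative diagonal $U$, put
$$\varphi(U)=\|U^{1/2}HU^{1/2}\|=\|H^{1/2}UH^{1/2}\|.$$
The second expression shows that $\varphi$ is monotone and subadditive. Lemma 8, applied to $G$ and to $G^*$, gives $\varphi(\operatorname{diag}(Vu))\le4$ and $\varphi(\operatorname{diag}(Vv))\le4$. Also $\varphi(V/t)\le2\|V\|$, since $\|G\|\le t$.

Finally, $0\le G\le H$ entrywise. By (3) and (4),
$$\|T\|\le\varphi(W)\le\frac2\delta\big(4+4+2\|V\|\big)\le\frac{17}\delta .\qquad∎$$

### A.2. The approximate resolvents

Let $B=1+T_j$ and $b=18/\delta$. By Theorem 2, the spectrum of $B^*B$ lies in $[1,b^2]$. Write the Chebyshev polynomial of degree $n$ for this interval, normalised to equal one at zero, as $1-\lambda q(\lambda)$. Its modulus on the interval is at most
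$$2\left(\frac{b-1}{b+1}\right)^n\le2e^{-2n/b}.$$
Thus $Z_j=q(B^*B)B^*$ satisfies (6) for $n=\lceil9\delta^{-1}\ln(72/\delta^2)\rceil=O(J\log J)$. It is applied by a three-term recurrence, using $O(n)$ calls and $O(1)$ vectors.

If $L=L^*$, then $B$ is self-adjoint with spectrum in $[1,b]$, and a polynomial in $B$ of degree $O(\sqrt J\log J)$ suffices. Algorithm 1 applies each $\widehat M_j$ twice, which proves statement 2 of Theorem 1.

Define the level energies
$$e_j(f)^2=t_j^{-1}\Re\langle f,Q_jf\rangle=t_j^{-1}E_{t_j}(f).$$

**Lemma 9.** *Let $D_j=\widehat M_j-M_j$ and $\eta=3\delta$. For $1\le j\le J$,*
$$|\langle h,D_jf\rangle|\le\eta\,t_j\,e_j(h)\,e_j(f).$$

*Proof.* We drop the index $j$. The resolvent identity gives $W^{1/2}R=(1+T)W^{1/2}\widetilde M$ and $RW^{1/2}=\widetilde MW^{1/2}(1+T)$. Therefore
$$\widehat M-\widetilde M=t\,\widetilde MW^{1/2}FW^{1/2}\widetilde M,\qquad F=(1+T)\big(1-Z(1+T)\big).$$
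By (6), $\|F\|\le\delta/2$. Applying (12) to $L+W$, and then using (5), we find
$$t\|W^{1/2}\widetilde Mf\|^2\le\Re\langle f,(1-\widetilde M)f\rangle\le(1+2\delta)E_t(f)\le2E_t(f).$$
The same bound holds with $\widetilde M^*$ in place of $\widetilde M$. Hence $|\langle h,(\widehat M-\widetilde M)f\rangle|\le\delta\sqrt{E_t(h)E_t(f)}$. Adding (5) completes the proof. ∎

### A.3. Monotonic convergence

For non-symmetric $A$, the energy at one level need not control the energies at coarser levels. We therefore use the norms
$$\|f\|_j=\max_{j\le i\le J}e_i(f),\qquad 0\le j\le J.$$
We write $\|X\|_{i\to j}$ for the norm of $X$ as a map from $\|\cdot\|_i$ to $\|\cdot\|_j$.

**Lemma 10.** *Let $A$ be invertible and accretive.*

*(a) For $1\le j\le J$, we have $\|f\|_j\le\|f\|_{j-1}\le\sqrt2\,\|f\|_j$.*

*(b) For $0\le a\le b\le J$, we have $\|M_aM_{a+1}\cdots M_b\|_{b\to0}\le\sqrt6$.*

*(c) If $|\langle h,r\rangle|\le\rho\,t_je_j(h)$ for all $h$, then $\|Q_j^{-1}r\|_j\le\rho$.*

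*Proof.* (a) With $t=t_{j-1}$, we have $Q_j-Q_{j-1}=tAM_{j-1}M_j$. This matrix is accretive, because its inverse is $(tA)^{-1}+3+2tA$. Thus $e_{j-1}^2\le2e_j^2$, which gives the claim.

(b) Fix $0\le i\le J$, and put $k=\max(i,b)$ and $g=M_kf$. The resolvents commute, so
$$M_iM_a\cdots M_bf=\Pi g,$$
where $\Pi$ is a product of resolvents $M_l$ whose scales $t_l$ sum to at most $2t_k$. Each factor is a contraction and satisfies $\|M_lg-g\|\le t_l\|Ag\|$. Hence $z=\Pi g-g$ obeys
$$\|z\|\le2t_k\|Ag\|,\qquad\|Az\|\le2\|Ag\|.$$

Put $\alpha^2=\Re\langle g,Ag\rangle$ and $\beta^2=t_k\|Ag\|^2$, with $\alpha,\beta\ge0$. Then $e_k(f)^2=\alpha^2+\beta^2$ by (12), and $\Re\langle z,Az\rangle\le4\beta^2$. The square root of $\Re\langle\cdot,A\,\cdot\rangle$ is a seminorm, so (12) gives
$$e_i(M_a\cdots M_bf)^2=\Re\langle\Pi g,A\Pi g\rangle+t_i\|A\Pi g\|^2\le(\alpha+2\beta)^2+\beta^2\le6\,e_k(f)^2 .$$
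Since $k\ge b$, the right-hand side is at most $6\|f\|_b^2$.

(c) Let $B_i=Q_i/t_i$, so that $B_i^{-1}=A^{-1}+t_i$. Fix $i\ge j$, and put
$$f=Q_j^{-1}r,\qquad z=B_if,\qquad h=(B_j^*)^{-1}z .$$
Since $t_j\le t_i$,
$$e_j(h)^2=\Re\langle z,B_j^{-1}z\rangle\le\Re\langle z,B_i^{-1}z\rangle=e_i(f)^2 .$$
On the other hand,
$$e_i(f)^2=\Re\langle z,f\rangle=t_j^{-1}\Re\langle h,r\rangle\le\rho\,e_j(h).$$
Together these inequalities give $e_i(f)\le\rho$. ∎

**Proposition 11.** *Under the assumptions of Theorem 1, and for any admissible weights $w_1,\dots,w_J$, the operator $\Gamma^{-1}=Y_0R_0$ satisfies $\|1-\Gamma^{-1}A\|_{0\to0}\le\frac12$. Moreover, $2^{-(J+1)/2}\|f\|\le\|f\|_0\le\|f\|$.*

*Proof.* **The coarsest level.** Since $M_J=A^{-1}Q_J/t_J$, condition (2) gives $\|M_J\|\le\frac1{64}$. Hence
$$\tfrac{63}{64}\|f\|^2\le t_Je_J(f)^2\le\|f\|^2,\qquad\|M_J\|_{J\to J}\le\tfrac1{63}.$$
Together with $e_i(f)\le\|f\|$, this proves the norm equivalence.

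**The error recursion.** Put
$$\Theta_j=Y_jQ_j-1,\qquad C_j=2Q_j^{-1}D_jQ_{j-1},\qquad P_j=M_{j-1}+C_j .$$
From $2M_jQ_{j-1}=Q_jM_{j-1}$ we get $2\widehat M_jQ_{j-1}=Q_jP_j$. Multiply (8) on the right by $Q_{j-1}$ and use $Q_j+\widehat M_j=1+D_j$. This gives
$$\Theta_{j-1}=-M_{j-1}+Q_jP_j+\widehat M_j(1+\Theta_j)P_j=C_j+D_jP_j+\widehat M_j\Theta_jP_j .$$
Let $\Phi_j=\widehat M_1\cdots\widehat M_j$ and $\Psi_j=P_j\cdots P_1$, with $\Phi_0=\Psi_0=1$. Since $\Theta_J=-M_J$,
$$\Theta_0=\sum_{j=1}^J\big(\Phi_{j-1}C_j\Psi_{j-1}+\Phi_{j-1}D_j\Psi_j\big)-\Phi_JM_J\Psi_J. \tag{13}$$

**Bounds on the factors.** Lemmas 9 and 10(c) give $\|Q_j^{-1}D_j\|_{j\to j}\le\eta$. Lemma 10(b) gives $\|Q_j\|_{j\to j}\le1+\sqrt6$. With Lemma 10(a), it follows that
$$\|D_j\|_{j\to j-1}\le5\eta,\qquad\|C_j\|_{j-1\to j}\le7\eta,\qquad\|C_j\|_{j-1\to j-1}\le10\eta .$$

Expand $\Phi_j$ using $\widehat M_i=M_i+D_i$. A term with $k$ factors $D_i$ contains at most $k+1$ uninterrupted runs of exact resolvents. By Lemma 10(a) and (b), a run $M_a\cdots M_b$ has norm at most $\sqrt6$ from level $b$ to level $a-1$.

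Expand $\Psi_j$ in the same way. A run $M_{b-1}\cdots M_{a-1}$, arising from $P_b\cdots P_a$, has norm at most $\sqrt6$ from level $a-1$ to level $b$. Since $\eta J=10^{-3}$, summing the terms gives
$$\|\Phi_j\|_{j\to0},\ \|\Psi_j\|_{0\to j}\ \le\ \sqrt6\,(1+7\sqrt6\,\eta)^J\le\tfrac52 .$$
Substitution in (13) yields
$$\|\Theta_0\|_{0\to0}\le\tfrac{25}4\Big(15\eta J+\tfrac1{63}\Big)<\tfrac15 .$$

**The finest level.** We have $R_0=(1+R_0V)M_0$ and $M_0A=Q_0$. Therefore
$$\Gamma^{-1}A=(1+\Theta_0)\big(1+Q_0^{-1}R_0VQ_0\big).$$
The resolvent identity for the adjoints gives
$$V^{1/2}R_0^*=(1+V^{1/2}R_0^*V^{1/2})V^{1/2}M_0^* .$$
By (12), $\|V^{1/2}M_0^*h\|\le e_0(h)$ and $\|Q_0f\|\le e_0(f)$. Hence
$$|\langle h,R_0VQ_0f\rangle|\le(1+\|V\|)\|V\|^{1/2}e_0(h)e_0(f)\le\tfrac15e_0(h)e_0(f).$$
Lemma 10(c) shows that $\|Q_0^{-1}R_0VQ_0\|_{0\to0}\le\frac15$. We conclude that
$$\|1-\Gamma^{-1}A\|_{0\to0}\le\left(\tfrac65\right)^2-1<\tfrac12.\qquad∎$$

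### A.4. Computation of the weights

Write $\sigma(t)=u(t)+v(t)$. For $t\le t'$,
$$M(t)-M(t')=(t'-t)M(t)M(t')A,$$
$$t'M(t')-tM(t)=(t'-t)M(t)M(t').$$
Apply these identities, and their versions for $A^*$, to $\mathbf 1$. The right-hand sides are non-negative, so
$$\sigma(t')\le\sigma(t)\le(t'/t)\,\sigma(t').$$

Suppose that $\hat u_j$ and $\hat v_j$ approximate $u(t_j)$ and $v(t_j)$ to within $2^{-j-2}$ in every entry. Define
$$w_{j+1}=\hat u_j+\hat v_j+2^{-j-1}\mathbf 1 .$$
Then $\sigma(t_j)\le w_{j+1}\le\sigma(t_j)+2^{-j}\mathbf 1$. Every weight $w_n$ constructed in this way therefore satisfies
$$\sigma(t)\le w_n\le2\big(\sigma(t)+2^{-n}\mathbf 1\big)\qquad\text{for }t_{n-1}\le t\le t_n. \tag{14}$$
In particular, $w_n$ is admissible at scale $t_n$.

For $j=0$, take $\hat u_0=R_0\mathbf 1$ and $\hat v_0=R_0^*\mathbf 1$. The error $\hat u_0-u(1)=R_0Vu(1)$ is at most $\frac1{32}$ in every entry, and the same holds for $\hat v_0$.

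Now let $1\le j<J$, and suppose that $w_1,\dots,w_j$ are known. The vector $u(t_j)$ solves
$$A'u=2^{-j}\mathbf 1,\qquad A'=(L+2^{-j})+V .$$
This system satisfies (2) with $J'=j+6$, and its calls are calls for $L$. We next show that admissible weights for it are already available.

For $1\le i\le J'$, put
$$\beta=1+2^{i-j},\qquad t=2^i/\beta,\qquad n=\min(i,j).$$
Then $(1+2^iA')^{-1}=\beta^{-1}M(t)$. Also $t_{n-1}\le t\le t_n$ and $2^{-n}/\beta\le2^{-i}$. By (14), the vector $w_n/\beta$ is admissible at scale $2^i$ for $A'$, and hence also for its adjoint.

Proposition 11, with $J'$ in place of $J$, thus applies to both systems. Since $0\le u,v\le\mathbf 1$, the entrywise errors after $k$ iterations from zero are at most $2^{-k+(J'+1)/2}\sqrt{N_m}$. So $O(J+\log N_m)$ iterations produce $\hat u_j$ and $\hat v_j$. There are fewer than $J$ stages, and each iteration takes $O(J^2\log J)$ calls. This proves statement 3 of Theorem 1. ∎

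### A.5. Lower bounds

*Proof of Theorem 7(a).* Let $U$ be the cyclic shift on $4n+2$ sites, labelled $-2n,\dots,2n+1$. With two unknowns per site, define
$$P=\frac14\begin{pmatrix}2-U-U^{-1}&U-U^{-1}\\U^{-1}-U&2+U+U^{-1}\end{pmatrix},\qquad L=1+SP,\qquad V=\begin{pmatrix}0&0\\0&S\end{pmatrix}.$$
The matrix $P$ is real and symmetric. With $s=\sin(\xi/2)$ and $c=\cos(\xi/2)$, its Fourier symbol is
$$\begin{pmatrix}s^2&isc\\-isc&c^2\end{pmatrix},$$
so $P$ is an orthogonal projection. We have $A\succeq1$, and $1$ is an eigenvalue at $\xi=0$. The contrast is therefore $S$.

Every function of $L$ is a linear combination of $1$ and $P$, and so couples only neighbouring sites. Let $y$ be the first unit vector at site $0$. The output of any split scheme with $n$ calls then vanishes at all sites $|i|>n$.

The symbol of $A$ has determinant $d=1+2S+S^2s^2$. The two components $x'$ and $x''$ of the solution have Fourier transforms $(1+S+Sc^2)/d$ and $iSsc/d$. In particular, $\|x\|^2\le2\|x'\|^2$.

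The inverse transform of $1/d$ is a positive multiple of $\cosh\big(\gamma(2n+1-|i|)\big)$, where $S\sinh(\gamma/2)=\sqrt{1+2S}$. This gives $\gamma\le4/\sqrt S$. The vector $x'$ is a non-negative combination of shifts of this function. It is therefore positive, and its values at neighbouring sites differ by a factor of at most $e^\gamma$.

Match each site $0\le i\le n$ with $i+n+1$, and each site $-n\le i<0$ with $i-n$. This is a bijection onto the sites $|i|>n$, and it moves no site by more than $n+1$. Consequently
$$\sum_{|i|>n}|x'_i|^2\ge\tfrac12e^{-2\gamma(n+1)}\|x'\|^2\ge\tfrac14e^{-2\gamma(n+1)}\|x\|^2 .$$
The left-hand side is a lower bound for the squared error. ∎

*Proof of Theorem 7(b).* For $0<p<1$, take $m=(1-p,\,p)$ and
$$\Pi_p=\begin{pmatrix}1-p&p\\1-p&p\end{pmatrix},\qquad L=1+S(1-\Pi_p),\qquad V=\begin{pmatrix}0&0\\0&S\end{pmatrix}.$$
The matrix $\Pi_p$ is an orthogonal projection for this inner product. Thus $L$ is self-adjoint and dominant, and $\|A^{-1}\|\le1$. Direct calculation gives
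$$\phi(p):=(A^{-1})_{11}=\frac{1+2S-Sp}{1+2S+S^2p}.$$
On $[0,1]$ we have $0<\phi\le1$, with $\phi(0)=1$ and $\phi(9/S)\le\frac14$.

Each call, or product with $L$, is a linear combination of $1$ and $\Pi_p$ with coefficients independent of $p$. The real part of the $(1,1)$ entry of the scheme is therefore a polynomial $q(p)$ of degree at most $n$. The accuracy assumption implies $|q-\phi|\le\frac14$ on $(0,1)$, and by continuity on $[0,1]$. Hence $|q|\le\frac54$ and $q(0)-q(9/S)\ge\frac14$.

Markov's inequality on $[0,1]$ states that $\max|q'|\le2n^2\max|q|$. It yields $S/36\le\frac52n^2$, and so $n\ge\sqrt S/10$. ∎

## References

[1] T. Vettenburg, I. M. Vellekoop, A universal matrix-free split preconditioner for the fixed-point iterative solution of non-symmetric linear systems, arXiv:2207.14222 (2022).

[2] G. Osnabrugge, S. Leedumrongwatthanakun, I. M. Vellekoop, A convergent Born series for solving the inhomogeneous Helmholtz equation in arbitrarily large media, J. Comput. Phys. 322 (2016).

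[3] D. W. Peaceman, H. H. Rachford, The numerical solution of parabolic and elliptic differential equations, J. Soc. Indust. Appl. Math. 3 (1955).

[4] Z.-Z. Bai, G. H. Golub, M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, SIAM J. Matrix Anal. Appl. 24 (2003).

[5] D. J. Eyre, G. W. Milton, A fast numerical scheme for computing the response of composites using grid refinement, Eur. Phys. J. Appl. Phys. 6 (1999).

[6] G. Birkhoff, R. S. Varga, D. Young, Alternating direction implicit methods, Adv. Comput. 3 (1962).

[7] A. Stanziola, S. R. Arridge, B. E. Treeby, B. T. Cox, Iterative Born solver for the acoustic Helmholtz equation with heterogeneous sound speed and density, arXiv:2507.16087 (2025).

[8] J. Azéma, Quelques applications de la théorie générale des processus I, Invent. Math. 18 (1972).

[9] K. L. Chung, Probabilistic approach to the equilibrium problem in potential theory, Ann. Inst. Fourier 23 (1973).

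[10] B. L. Buzbee, F. W. Dorr, J. A. George, G. H. Golub, The direct solution of the discrete Poisson equation on irregular regions, SIAM J. Numer. Anal. 8 (1971).

[11] A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford, Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, arXiv:1810.02348 (2018).

[12] D. A. Spielman, S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, SIAM J. Matrix Anal. Appl. 35 (2014).

[13] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, A. Vladu, Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs, arXiv:1611.00755 (2016).

[14] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao, A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, Proc. FOCS (2018).

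[15] A. Napov, Y. Notay, An algebraic multigrid method with guaranteed convergence rate, SIAM J. Sci. Comput. 34 (2012).

[16] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian, Structured semidefinite programming for recovering structured preconditioners, arXiv:2310.18265 (2023).

[17] R. Peng, D. A. Spielman, An efficient parallel solver for SDD linear systems, Proc. STOC (2014).

[18] P. Stollmann, J. Voigt, Perturbation of Dirichlet forms by measures, Potential Anal. 5 (1996).
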